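# Rate Distortion and the Speed of Entropy Increase on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a random walk with an arbitrary step distribution $P$ approaches the uniform distribution $U$ in information divergence, when its initial distribution has finite divergence. On compact connected semisimple Lie groups the worst-case exponential rate is determined exactly, in terms of the spectral radius and the rate distortion functions of the convolution powers. Suppose that the group is simple and that these powers converge weakly to $U$. Then convergence is exponential for all such initial distributions if and only if the quadratic rate distortion functions satisfy $\liminf_{\delta\to0}R_P(\delta)/R_U(\delta)>0$. Otherwise it can be arbitrarily slow. In contrast, on $SO(2)$ convergence can be arbitrarily slow even when $R_U-R_P$ grows as slowly as we please and there is a spectral gap.

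## 1. Introduction

Multiplying a random element of a compact group by an independent one cannot decrease its entropy. If $U$ is the Haar probability measure and $D(S)=D(S\Vert U)$, this says that $D(P*S)\le D(S)$. Harremoës [1] proved that $D(P^{*n}*S)\to0$ whenever $D(S)$ is finite and the support of $P$ lies in no coset of a proper closed subgroup. If also $D(P)<\infty$, his argument gives an exponential rate. He showed as well that the rate distortion functions satisfy $0\le R_U-R_P\le D(P)$.

We ask how far the assumption $D(P)<\infty$ can be relaxed. The answer involves the rate distortion function, and it depends strongly on the group.

**Example 1.** Rotate an object repeatedly about a randomly chosen coordinate axis. This is a walk on $SO(3)$ with $D(P)=\infty$. If the angle has the Cantor distribution, our results give exponential convergence. If the angle is uniform on $\{0,\pm\arccos(3/5)\}$, convergence can be arbitrarily slow, although this walk has a spectral gap [6, 7].

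**Example 2.** On $SO(2)$ the assumption $D(P)<\infty$ is equivalent to boundedness of $R_U-R_P$. We shall see that no bound on $R_U-R_P$ that tends to infinity can replace it.

To describe the results, put
$$\eta(P)=\sup_{0<D(S)<\infty}\frac{D(P*S)}{D(S)},\qquad \lambda(P)=\lim_{n\to\infty}\eta(P^{*n})^{1/n}.$$
The limit exists by submultiplicativity. Thus $\lambda(P)<1$ means that $D(P^{*n}*S)\le C\mathrm e^{-cn}D(S)$ with $C,c>0$ independent of $S$. We say that convergence is *arbitrarily slow* if for every positive sequence $a_n\to0$ there is an $S$ with $D(S)<\infty$ and $D(P^{*n}*S)\ge a_n$ for all $n$. We call $P$ *mixing* if $P^{*n}\to U$ weakly. The support condition above implies mixing [1, 2].

Let $\Vert P\Vert_0$ be the norm of $f\mapsto P*f$ on the functions in $L^2(U)$ of mean zero, and let $r(P)=\lim_n\Vert P^{*n}\Vert_0^{1/n}$. For quadratic distortion put
$$\kappa(P)=\limsup_{\delta\to0}\Big(1-\frac{R_P(\delta)}{R_U(\delta)}\Big).$$
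The number $(1-\kappa(P))\dim G$ is the lower rate distortion dimension of Kawabata and Dembo [10].

Let $G$ be a compact connected Lie group. If $G$ is semisimple, we prove for every $P$ that
$$\lambda(P)=\max\Big\{r(P)^2,\ \lim_{n\to\infty}\kappa(P^{*n})^{1/n}\Big\}.\tag{1}$$
If $G$ is simple and $P$ is mixing, then $\lambda(P)<1$ exactly when $\kappa(P)<1$, and otherwise convergence is arbitrarily slow. If $G$ is not semisimple, we construct a $P$ for which (1) fails.

Earlier exponential bounds in divergence on compact groups require a density. Johnson and Suhov [3] assume that it is bounded below, and [1] assumes finite divergence. Gavalakis, Kontoyiannis, Sriramu and Wagner [4] give an explicit rate in terms of $D(P)$ on connected compact abelian groups. The closest analogue of (1) is the formula of Anoussis and Gatzouras [5] for the rate in total variation, whose second term is the decay rate of the singular part of $P^{*n}$. Singularity is not the obstruction in our problem. We give an example with $\lambda(P)<1$ in which every $P^{*n}$ is carried by a set of Hausdorff dimension zero.

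For simple groups we use the flattening lemma of Bourgain and Gamburd [6], in the form proved by Benoist and de Saxcé [7]. It was developed to prove spectral gaps, and related methods give growth of Hausdorff dimension under products [8, 9]. To pass to divergence we integrate Fisher information along the heat flow, as in [13, 14], with a different decomposition of the step distribution at each time.

Section 2 relates rate distortion to the heat kernel. Section 3 contains the lower bounds and the example on $SO(2)$. Formula (1) is proved in Section 4 and the criterion for simple groups in Section 5. Section 6 lists some remaining questions.

## 2. Rate distortion and the heat kernel

Throughout, $G$ is a compact connected Lie group of dimension $d\ge1$ with a bi-invariant Riemannian metric. The words simple and semisimple refer to its Lie algebra $\mathfrak g$. The distance from $x$ to the neutral element $e$ is $|x|$. The closed ball $B(x,\rho)$ has measure comparable to $\rho^d$ for $\rho\le1$. Densities are taken with respect to $U$ and identified with measures. Constants $C$ may change from line to line, but never depend on the scales $t,\rho$ or on the initial distribution.

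The distortion between $x$ and $y$ may be any continuous function lying between two positive multiples of $|x^{-1}y|^2$. This includes the distortion used for $SO(2)$ in [1]. As usual, $R_P(\delta)$ is the infimum of $I(X;\hat X)$ over couplings with $X\sim P$ and mean distortion at most $\delta$.

The heat kernel $h_t$ commutes with every measure under convolution. For $0<t\le1$ it satisfies [15]
$$C^{-1}t^{-d/2}\mathrm e^{-C|x|^2/t}\le h_t(x)\le Ct^{-d/2}\mathrm e^{-|x|^2/(Ct)}.\tag{2}$$
By data processing and lower semicontinuity, $D(S*h_t)$ increases to $D(S)$ as $t\downarrow0$. Put $L(t)=\frac d2\log\frac1t$. The next lemma is a group version of familiar Euclidean facts [10, 11].

**Lemma 3.** *There is a constant $A$ such that, uniformly in $P$ and $0<t\le1$,*
$$D(h_t)=L(t)+O(1),\qquad R_P(At)=L(t)-D(P*h_t)+O(1).$$

*Proof.* If a random element $Z$ satisfies $E|Z|^2\le Ct$, the Gibbs variational principle gives
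$$D(Z)\ge-E|Z|^2/t-\log\int \mathrm e^{-|x|^2/t}\,dU\ge L(t)-O(1).\tag{3}$$
Let $Y\sim h_t$. By (2), $E|Y|^2\le Ct$ and $h_t\le Ct^{-d/2}$, which proves the first claim.

Let $X\sim P$ be independent of $Y$. For a suitable $A$ the mean distortion between $X$ and $XY$ is at most $At$, so
$$R_P(At)\le I(X;XY)=D(h_t)-D(P*h_t).$$
Conversely, let $\hat X$ have mean distortion at most $At$, and take $Y$ independent of $(X,\hat X)$. Then
$$I(X;XY)\le I(X;\hat X)+I(X;XY\mid\hat X)\le I(X;\hat X)+D(h_t)-D(\hat X^{-1}XY).$$
By (3), the last difference is bounded above by a constant. ∎

In particular $R_U(\delta)=L(\delta)+O(1)$ as $\delta\to0$, and
$$R_U(At)-R_P(At)=D(P*h_t)+O(1),\qquad \kappa(P)=\limsup_{t\to0}\frac{D(P*h_t)}{D(h_t)}.\tag{4}$$
Hence $R_U-R_P$ is bounded if and only if $D(P)<\infty$. Also $\kappa(P^{*n})$ is nonincreasing in $n$.

**Lemma 4.** *Let $b,\theta\in(0,1)$ and $\kappa(P)<b\theta$. For every sufficiently small $\rho$ there is a measure $\nu\le P$ with $\nu(G)\ge1-\theta$ and*
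$$\nu(B(x,\rho))\le(2\rho)^{(1-b)d}\quad\text{for all }x.$$

*Proof.* Put $t=4\rho^2$ and $u=P*h_t$. Let $F$ be the set of $x$ with $P(B(x,2\rho))>(2\rho)^{(1-b)d}$. For $x\in F$ the lower bound in (2) gives
$$\log u(xy)\ge bL(t)-C-C|y|^2/t.$$
Integrating with respect to $P$ in $x$ and $h_t$ in $y$, we get
$$P(F)\,(bL(t)-C)\le\int u\log^+u\,dU\le D(u)+1.$$
By (4), $P(F)\le\theta$ for small $\rho$. Let $\nu$ be the restriction of $P$ to the complement of $F$. A ball of radius $\rho$ containing a point $x\notin F$ lies in $B(x,2\rho)$, which gives the bound. ∎

The measure $\nu$ depends on $\rho$. Example 18 shows that there may be no nonzero measure that works at all small scales.

## 3. Lower bounds

The first of the following two bounds is classical [12].

**Proposition 5.** *Every $P$ satisfies $\eta(P)\ge\Vert P\Vert_0^2$ and $\eta(P)\ge\kappa(P)$.*

*Proof.* For bounded real $u$ of mean zero, $D(1+\varepsilon u)=\frac12\varepsilon^2\Vert u\Vert_2^2+O(\varepsilon^3)$. Apply this to $u$ and to $P*u$ to get the first bound. For the second, take $S=h_t$ and use (4). ∎

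If two probability densities satisfy $f\ge pg$ with $0<p\le1$, then
$$D(f)\ge pD(g)-p\,(1+\log(1/p)).\tag{5}$$
Indeed, $y\log y-y+1\ge x\log x-x$ whenever $y\ge x\ge0$, and we integrate this with $y=f$ and $x=pg$.

**Lemma 6.** *Suppose that there is a $c>0$ such that, for every $n$, there are distributions $S'$ of arbitrarily large finite divergence with $D(P^{*n}*S')\ge cD(S')$. Then convergence is arbitrarily slow.*

*Proof.* Given $a_n\to0$, put $a=\sup a_n$. Choose $0=n_0<n_1<\cdots$ with $a_n\le a2^{-j}$ for $n\ge n_j$. Take $S_j$ as in the hypothesis for $n=n_{j+1}$, with divergence so large that
$$p_j=\frac{2a2^{-j}}{cD(S_j)}$$
satisfies $p_j\le2^{-j-1}$ and $p_j(1+\log(1/p_j))\le a2^{-j}$. Let
$$S=\sum_{j\ge0}p_jS_j+\Big(1-\sum_{j\ge0}p_j\Big)U.$$
Convexity gives $D(S)\le4a/c$. For $n_j\le n\le n_{j+1}$, data processing and (5) give
$$D(P^{*n}*S)\ge D(P^{*n_{j+1}}*S)\ge2a2^{-j}-a2^{-j}\ge a_n.\qquad∎$$

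**Corollary 7.** *If $\kappa(P)=1$, then convergence is arbitrarily slow.*

*Proof.* Approximate each of $n$ independent steps separately and multiply the approximations. Bi-invariance and the triangle inequality give $R_{P^{*n}}(Cn^2\delta)\le nR_P(\delta)$. Since $R_U(Cn^2\delta)/R_U(\delta)\to1$, we have $\kappa(P^{*n})=1$ for all $n$. By (4), Lemma 6 applies with $S'=h_t$. ∎

This covers every finitely supported $P$, because then $R_P$ is bounded. On $SO(2)$ slow convergence also occurs at the opposite extreme.

**Theorem 8.** *Suppose that $G$ is not semisimple, for instance $G=SO(2)$. Let $0<\varepsilon<1$, and let $\omega\ge0$ satisfy $\omega(\delta)\to\infty$ as $\delta\to0$. There is a $P$ with $\Vert P\Vert_0\le\varepsilon$ and*
$$R_U(\delta)-R_P(\delta)\le\omega(\delta)\quad\text{for all small }\delta,$$
*for which convergence is arbitrarily slow.*

*Proof.* We first construct densities on $\mathbb R/\mathbb Z$. Let $\mu_N$ be the empirical distribution of $m=\lceil\log^2N\rceil$ independent uniform points. By Hoeffding's inequality, the probability that $|\hat\mu_N(k)|>\varepsilon$ for some $0<|k|<N$ is at most $4N\mathrm e^{-m\varepsilon^2/4}$. For large $N$ we can therefore fix the points so that this does not happen.

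Put $g_N=\mu_N*F_N$, where $F_N$ is the Fejér kernel of degree $N-1$. We have $F_N(x)\le\min\{N,1/(4Nx^2)\}$ for $|x|\le1/2$. Thus $g_N^{*n}\le N$, and $g_N^{*n}$ gives mass at least $1-n/(2\log N)$ to a set of measure at most $2nm^n(\log N)/N$. It follows that
$$D(g_N^{*n})=(1-o(1))\log N\qquad(N\to\infty,\ n\ge1\text{ fixed}).\tag{6}$$

Since $G$ is not semisimple, there is a continuous surjective homomorphism $\chi:G\to\mathbb R/\mathbb Z$. Fix large integers $N_j\to\infty$, and take positive integers $q_j$ with $q_{j+1}\ge4N_jq_j$. Let $S_j$ have density $g_{N_j}(q_j\chi(x))$. The finite sums $\sum k_jq_j$ with $|k_j|<N_j$ are distinct. A sum whose last nonzero term has index $j$ has modulus at least $q_j/2$.

Consequently the Riesz products $\prod_{j\le l}g_{N_j}(q_j\chi(x))$ are probability densities, and they converge weakly to a distribution $P$. Its Fourier coefficient at the character $\mathrm e^{2\pi ik\chi}$ with $k=\sum k_jq_j$ is $\prod_j\hat g_{N_j}(k_j)$, and its other Fourier coefficients vanish. Hence $\Vert P\Vert_0\le\varepsilon$, and $P^{*n}*S_j$ has density $g_{N_j}^{*(n+1)}(q_j\chi(x))$. By (6) and Lemma 6, convergence is arbitrarily slow.

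It remains to choose the $q_j$. Put $B_j=\prod_{i\le j}2N_i$. The Fourier series gives
$$P*h_t\le1+\sum_jB_j\mathrm e^{-cq_j^2t},$$
where $c>0$ depends only on $\chi$ and the metric. Take $q_j$ so large that the $j$th term is at most $2^{-j}\mathrm e^{\omega(At)/2}$ for all $t\in(0,1]$. This is possible because that bound exceeds $B_j$ for small $t$ and is always at least $2^{-j}$. Then $D(P*h_t)\le\frac12\omega(At)+\log2$, and (4) finishes the proof. ∎

If $\omega(\delta)=o(\log(1/\delta))$, the right side of (1) is at most $\varepsilon^2$ for this $P$, while the left side is $1$.

## 4. Rate of convergence

For an irreducible unitary representation $\pi$ of dimension $d_\pi$, write $\hat\nu(\pi)=\int\pi\,d\nu$. Define the frequency $|\pi|\ge0$ by $\hat h_t(\pi)=\mathrm e^{-t|\pi|^2}I$. We use the standard facts
$$\Vert P\Vert_0=\sup_{\pi\ne1}\Vert\hat P(\pi)\Vert,\qquad \Vert d\pi(\xi)\Vert\le|\pi||\xi|,\qquad\sum_{|\pi|\le R}d_\pi^2\le CR^d,\tag{7}$$
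for $\xi\in\mathfrak g$ and $R\ge1$. Fix $\sigma=1/(4(d+2))$.

**Definition 9.** A measure $\nu$ of mass at most $1$ is *$(\rho,\gamma)$-damping* if $\Vert\hat\nu(\pi)\Vert\le\rho^\gamma$ whenever $\rho^{-\sigma}\le|\pi|\le1/(2\rho)$.

The Fisher information of a smooth positive function is $J(w)=\int|\nabla w|^2/w\,dU$. It is convex, homogeneous of degree one and translation invariant. Hence it is subadditive, and $J(\mu*w)\le\mu(G)J(w)$. For $D(S)<\infty$, de Bruijn's identity reads
$$D(S)-D(S*h_\tau)=\int_0^\tau J(S*h_t)\,dt.\tag{8}$$

**Proposition 10.** *Let $m\ge1$, $\gamma>0$ and $0<\theta<1$. Suppose that for every sufficiently small $\rho$ there is a $(\rho,\gamma)$-damping measure $\nu\le P^{*m}$ with $\nu(G)\ge1-\theta$. Then*
$$\limsup_n\kappa(P^{*n})^{1/n}\le\theta^{1/m},\qquad\lambda(P)\le\max\{r(P)^2,\theta^{1/m}\}.$$
*If $P$ is also mixing, then $\lambda(P)<1$.*

*Proof.* Fix an integer $p>(d+2)/\gamma$. Take $k\ge p$ so large that $\theta_k=pk^p\theta^{k-p}\le1/2$, and put $Q=P^{*mk}$.

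*Decomposition at time $t$.* For small $t$, take $\nu$ from the hypothesis with $\rho=t$. Expand $Q=(\nu+(P^{*m}-\nu))^{*k}$, and let $\nu_t$ be the sum of the terms with at least $p$ factors $\nu$. The other terms have total mass at most $\theta_k$. Since $2^kt^{p\gamma}\le t^{d+2}$ for small $t$, the measure $\nu_t$ is $(t,d+2)$-damping.

Let $\Vert w\Vert_{C^2}$ be the supremum of the absolute values of $w$ and of its first two derivatives along geodesics of unit speed. Fourier inversion and (7) give
$$\Vert\nu_t*h_t\Vert_{C^2}\le\sum_\pi d_\pi^2(1+|\pi|)^2\mathrm e^{-t|\pi|^2}\Vert\hat\nu_t(\pi)\Vert.$$
The frequencies below $t^{-\sigma}$ contribute at most $Ct^{-\sigma(d+2)}=Ct^{-1/4}$. Those between $t^{-\sigma}$ and $1/(2t)$ contribute $O(1)$ by damping. The rest contribute $O(1)$ because there $\mathrm e^{-t|\pi|^2}\le \mathrm e^{-|\pi|/2}$. Thus
$$\Vert\nu_t*h_t\Vert_{C^2}\le Ct^{-1/4}.\tag{9}$$

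*Fisher information.* Let $S$ have density $f$ and finite divergence. Put
$$w=\nu_t*S*h_t=\nu_t(G)+(\nu_t*h_t)*(f-1).$$
By (9), $\Vert w-\nu_t(G)\Vert_{C^2}\le M$, where $M=Ct^{-1/4}\Vert f-1\Vert_1$. If $M\le1/4$, then $w\ge1/4$ and $J(w)\le4M^2$. If $M>1/4$, Taylor's formula along a geodesic in the direction of the gradient gives
$$0\le w(x)+s|\nabla w(x)|+\tfrac12Ms^2\quad\text{for all real }s.$$
Hence $|\nabla w|^2\le2Mw$ and $J(w)\le2M\le8M^2$.

In both cases Pinsker's inequality gives $J(w)\le Ct^{-1/2}D(S)$. Therefore
$$J(Q*S*h_t)\le\theta_kJ(S*h_t)+Ct^{-1/2}D(S).$$
Integrate over $(0,\tau]$ and use (8). For a sufficiently small $\tau$, independent of $S$, we obtain
$$D(Q*S)\le2\theta_kD(S)+D(Q*S*h_\tau).\tag{10}$$
This is an inequality of Doeblin–Fortet type [18].

*Iteration.* Take $S=h_t$ in (10) and let $t\to0$. The last term is at most $D(h_\tau)$, so $\kappa(P^{*mk})\le2\theta_k$. Since $\theta_k^{1/k}\to\theta$ and $\kappa(P^{*n})$ is nonincreasing, the first claim follows.

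Divergence is bounded by $\chi^2$-divergence, so
$$D(Q^{*j}*S*h_\tau)\le\Vert Q^{*j}\Vert_0^2\,\Vert(f-1)*h_\tau\Vert_2^2\le2\Vert h_\tau\Vert_2^2\,\Vert Q^{*j}\Vert_0^2\,D(S).$$
Iterating (10) now gives
$$\eta(Q^{*j})\le(2\theta_k)^j+2\Vert h_\tau\Vert_2^2\sum_{i=1}^j(2\theta_k)^{j-i}\Vert Q^{*i}\Vert_0^2.$$
Take $j$th roots and let $j\to\infty$ to get $\lambda(P)^{mk}\le\max\{2\theta_k,r(P)^{2mk}\}$. Letting $k\to\infty$ proves the second claim.

Finally, the hypothesis with $\rho=1/(2|\pi|)$ gives
$$\Vert\hat P(\pi)^m\Vert\le\theta+\rho^\gamma\le(1+\theta)/2$$
for all but finitely many $\pi$. If $P$ is mixing, then $\hat P(\pi)^n\to0$ for each remaining nontrivial $\pi$. Thus $r(P)<1$, and hence $\lambda(P)<1$. ∎

Semisimplicity enters only through the next lemma, which is the multiplicity argument of Sarnak and Xue [16]; see also [7, 9]. Let $\beta_\rho$ be the uniform density on $B(e,\rho)$.

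**Lemma 11.** *Let $G$ be semisimple and let $C_0>0$. For sufficiently small $\rho$, every measure $\nu$ of mass at most $1$ with $\Vert\nu*\beta_\rho\Vert_2^2\le C_0\rho^{-\sigma/2}$ is $(\rho,\sigma/5)$-damping.*

*Proof.* On a semisimple group, Weyl's dimension formula gives $d_\pi\ge|\pi|/C$. For $|\pi|\le1/(2\rho)$, (7) gives $\Vert\hat\beta_\rho(\pi)-I\Vert\le1/2$. If also $|\pi|\ge\rho^{-\sigma}$, Plancherel's theorem yields
$$\Vert\hat\nu(\pi)\Vert^2\le4\Vert\nu*\beta_\rho\Vert_2^2/d_\pi\le C\rho^{\sigma/2}.\qquad∎$$

**Theorem 12.** *Let $P$ be a distribution on a compact connected semisimple Lie group. Then $\lim_n\kappa(P^{*n})^{1/n}$ exists, and*
$$\lambda(P)=\max\Big\{r(P)^2,\ \lim_n\kappa(P^{*n})^{1/n}\Big\}.$$
*If $P$ is mixing, then $\lambda(P)<1$ when $\kappa(P^{*n})\to0$, and otherwise convergence is arbitrarily slow.*

*Proof.* Put $b=\sigma/(2d)$ and $\kappa_n=\kappa(P^{*n})$. Suppose that $\kappa_m<b\theta$ with $\theta<1$. For small $\rho$, Lemma 4 gives a measure $\nu\le P^{*m}$ of mass at least $1-\theta$ with
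$$\Vert\nu*\beta_\rho\Vert_2^2\le\Vert\nu*\beta_\rho\Vert_\infty\le C\rho^{-\sigma/2}.$$
Apply Lemma 11 and Proposition 10, and let $\theta\downarrow\kappa_m/b$. This gives
$$\limsup_n\kappa_n^{1/n}\le(\kappa_m/b)^{1/m},\qquad\lambda(P)\le\max\{r(P)^2,(\kappa_m/b)^{1/m}\}.$$
Both inequalities are trivial if $\kappa_m\ge b$, so they hold for every $m$. Taking the lower limit in $m$ proves that the limit exists and gives the upper bound on $\lambda(P)$. The lower bound is Proposition 5 applied to $P^{*n}$.

Now let $P$ be mixing. If $\kappa_m<b$ for some $m$, Proposition 10 gives $\lambda(P)<1$ and $\kappa_n\to0$. Otherwise Lemma 6 applies with $c=b/2$ and $S'=h_t$. ∎

**Example 13.** Both terms in the formula are needed. If $R_P(\delta)/R_U(\delta)\to1$, and in particular if $D(P)<\infty$, then $\lambda(P)=r(P)^2$. If $P=p\delta_e+(1-p)U$ with $0<p<1$, then $r(P)=p$, while convexity and (5) give $\kappa(P^{*n})=p^n$. In this case $\lambda(P)=p>r(P)^2$.

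## 5. Simple groups

We now show that on a simple group it suffices for $R_P$ to be any positive fraction of $R_U$. Write $H^{(s)}$ for the $s$-neighborhood of a subgroup $H$. We quote the $L^2$-flattening lemma from [7, Section 2].

**Theorem 14 (Benoist and de Saxcé).** *Let $G$ be simple and let $\alpha,a>0$. There is an $\varepsilon>0$ such that the following holds for all sufficiently small $\rho$. Let $\mu$ be a symmetric probability measure with $\Vert\mu*\beta_\rho\Vert_2^2\ge\rho^{-\alpha}$. Suppose that $\mu*\mu(H^{(s)})\le\rho^{-\varepsilon}s^a$ for all $s\ge\rho$ and all proper closed connected subgroups $H$. Then*
$$\Vert\mu*\beta_\rho*\mu*\beta_\rho\Vert_2\le\rho^\varepsilon\Vert\mu*\beta_\rho\Vert_2.$$

Lemma 4 does not supply this hypothesis, since all the entropy of $P$ may lie along a subgroup. We shall extract a part of $P$ that spreads in one definite direction, and use other steps of the walk to turn that direction.

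Fix $0<\zeta<1$. An *$s$-chain in the direction $\xi_0$*, where $\xi_0\in\mathbb R^d$ is a unit vector, is a sequence $\xi_1,\dots,\xi_M$ such that every $\xi_j-\xi_i$ with $1\le i<j$ has length greater than $s$ and makes an angle at most $\zeta$ with $\xi_0$.

**Lemma 15.** *There is an integer $K=K(d,\zeta)$ with the following property. Suppose that a probability measure $\mu$ on $\mathbb R^d$ gives mass at most $M^{-2K}/4$ to every ball of radius $s$. Then there are a unit vector $\xi_0$ and a probability measure $\mu'\le4K\mu$ that is a mixture of uniform distributions on $s$-chains of $M$ points in the direction $\xi_0$.*

*Proof.* Cover $\mathbb R^d$ by $K$ circular cones of half-angle $\zeta$. Each cone defines a partial order. Among any $M^K$ distinct points there are $M$ that increase in one of these orders. This is the Erdős–Szekeres argument [17]: label each point by the lengths of the longest increasing sequences ending there, one length for each order. Distinct points get distinct labels, so some length is at least $M$.

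Draw $N=2M^K$ independent points from $\mu$. With probability at least $1/2$, all their distances exceed $s$. In that event remove chains of $M$ points, by a fixed rule, until fewer than $N/2$ points remain. For some cone, the expected number of points removed in chains of that cone is at least $N/(4K)$. Give each of these points mass $1/N$ and take the expectation. The result is a measure dominated by $\mu$, of mass at least $1/(4K)$. Let $\mu'$ be its normalization. ∎

**Lemma 16.** *Let $G$ be simple, and let $P$ be mixing with $\kappa(P)<1$. There are $m\ge1$, $a>0$ and $c\in(0,1)$ such that for every sufficiently small $\rho$ there is a probability measure $\nu_\rho$ with $c\nu_\rho\le P^{*m}$ and*
$$\nu_\rho(gH^{(\rho)})\le\rho^a$$
*for all $g\in G$ and all proper closed connected subgroups $H$.*

*Proof.* Let $Z$ be the compact set of orthogonal projections of $\mathfrak g$ other than $0$ and $I$, with the Hilbert–Schmidt distance. The group acts isometrically on $Z$ by $g\cdot z=\mathrm{Ad}(g)\,z\,\mathrm{Ad}(g)^{-1}$. The derivative of the action is $\xi\cdot z=[\mathrm{ad}\,\xi,z]$.

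For $\xi\ne0$ and $z\in Z$ there is a $g$ with $\xi\cdot(g\cdot z)\ne0$. Otherwise $z$ would commute with all of $\mathrm{ad}\,\mathfrak g$, because the conjugates of $\xi$ span $\mathfrak g$. Its range would then be a proper nonzero ideal. By compactness there are $g_1,\dots,g_\ell\in G$ and $v>0$ with
$$\max_i|\xi\cdot(g_i\cdot z)|\ge2v\quad\text{for all }|\xi|=1,\ z\in Z.\tag{11}$$

Suppose that $|\xi|,|\xi'|\le\zeta$, that $\xi'-\xi$ makes an angle at most $\zeta$ with a unit vector $\xi_0$, and that $y\in B(g_i,2\ell\zeta)$. Smoothness of the action gives
$$\exp(\xi')y\cdot z-\exp(\xi)y\cdot z=|\xi'-\xi|\,\big(\xi_0\cdot(g_i\cdot z)+O(\zeta)\big),\tag{12}$$
with a constant depending only on $G$ and $\ell$. Fix $\zeta$ below the injectivity radius and so small that the term $O(\zeta)$ has norm at most $v$. Since $P$ is mixing and $G$ is compact, there are $q$ and $c_1>0$ such that $P^{*q}$ gives mass at least $c_1$ to every ball of radius $\zeta$.

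Choose $b,\theta\in(0,1)$ with $\kappa(P)<b\theta$, and apply Lemma 4 at radius $\sqrt\rho$. The resulting measure gives mass at least $c_2>0$ to some ball $B(x_0,\zeta)$, with $c_2$ independent of $\rho$. Condition it on this ball and use the coordinates $x=x_0\exp\xi$. Since $\exp$ is $1$-Lipschitz, we obtain a probability measure on $\mathfrak g$ that gives mass at most $C\rho^{(1-b)d/2}$ to each ball of radius $\sqrt\rho$.

For small $\rho$, Lemma 15 therefore applies with
$$s=\sqrt\rho,\qquad M=\lceil\rho^{-a}\rceil,\qquad a=(1-b)d/(5K).$$
Let $\xi_0$ and $\mu'$ be given by that lemma.

Take independent random elements $X_1,Y_1,\dots,X_\ell,Y_\ell$ as follows. Put $X_i=x_0\exp\Xi_i$ with $\Xi_i\sim\mu'$. Let $Y_1$ have distribution $P^{*q}$ conditioned on $B(g_1,\zeta)$. For $i\ge2$, let $Y_i$ have distribution $P^{*q}$ conditioned on $B(g_ig_{i-1}^{-1}x_0^{-1},\zeta)$. Let $\nu_\rho$ be the distribution of
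$$W=X_\ell Y_\ell\cdots X_1Y_1.$$
Then $c\nu_\rho\le P^{*m}$ with $m=\ell(q+1)$ and $c=(c_1c_2/(4K))^\ell$. By bi-invariance, the product of the factors to the right of $X_i$ lies in $B(g_i,2\ell\zeta)$.

A proper closed connected subgroup $H$ fixes some $z\in Z$. Take the projection onto its Lie algebra, or any $z$ if $H$ is trivial. If $W\in gH^{(\rho)}$, then $|W\cdot z-g\cdot z|\le C\rho$.

By (11), choose $i$ with $|\xi_0\cdot(g_i\cdot z)|\ge2v$. Condition on all factors except $X_i$, and on the chain from which $\Xi_i$ is drawn. By (12), the $M$ equally likely values of $W\cdot z$ are at least $v\sqrt\rho$ apart. For small $\rho$, at most one of them is within $C\rho$ of $g\cdot z$. Hence $\nu_\rho(gH^{(\rho)})\le1/M\le\rho^a$. ∎

**Theorem 17.** *Let $P$ be a mixing distribution on a compact connected simple Lie group. The following conditions are equivalent.*

1. *$\liminf_{\delta\to0}R_P(\delta)/R_U(\delta)>0$.*
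2. *There are $C,c>0$ such that $D(P^{*n}*S)\le C\mathrm e^{-cn}D(S)$ for all $S$ and $n$.*
3. *For every $S$ with $D(S)<\infty$, the divergence $D(P^{*n}*S)$ tends to zero exponentially.*

*If they fail, convergence is arbitrarily slow.*

*Proof.* Clearly the second condition implies the third. If the first fails, then $\kappa(P)=1$ and Corollary 7 applies. It remains to derive the second condition from the first.

Take $m,a,c$ from Lemma 16. Let $\varepsilon$ be given by Theorem 14 for the parameters $\sigma/2$ and $a/2$. Choose $l\ge1$ with $2^{-l}a/2\le\varepsilon$. For small $\rho$ put $\rho_i=\rho^{2^{-i}}$ and
$$\nu=\nu_{\rho_1}*\cdots*\nu_{\rho_l}.$$
Then $c^l\nu\le P^{*ml}$.

For fixed $s$, the family of all sets $gH^{(s)}$ is invariant under left and right translations. A bound on the measure of these sets is therefore preserved by convolution with a probability measure on either side. For $\rho_{i-1}\le s\le\rho_i$ we get $\nu(gH^{(s)})\le\rho_i^a\le s^{a/2}$. For $s\ge\rho_l$ we have $\rho^{-\varepsilon}s^{a/2}\ge1$. Thus
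$$\nu(gH^{(s)})\le\rho^{-\varepsilon}s^{a/2}\quad\text{for all }s\ge\rho.\tag{13}$$

Let $\check\nu$ be the image of $\nu$ under inversion. The symmetric measures $\mu_j=(\check\nu*\nu)^{*2^j}$ all satisfy (13). The density $\beta_\rho$ is central, and $\beta_\rho\le C\beta_\rho*\beta_\rho$, because two balls of radius $\rho$ with centers at most $\rho$ apart contain a common ball of radius $\rho/2$. Theorem 14 therefore gives
$$\Vert\mu_{j+1}*\beta_\rho\Vert_2\le C\rho^\varepsilon\Vert\mu_j*\beta_\rho\Vert_2$$
as long as $\Vert\mu_j*\beta_\rho\Vert_2^2\ge\rho^{-\sigma/2}$. These norms are nonincreasing and start below $C\rho^{-d/2}$. Hence $\Vert\mu_j*\beta_\rho\Vert_2^2\le\rho^{-\sigma/2}$ for $j=\lceil d/\varepsilon\rceil$ and small $\rho$.

By Lemma 11, this $\mu_j$ is $(\rho,\sigma/5)$-damping. Since $\Vert\hat\mu_j(\pi)\Vert=\Vert\hat\nu(\pi)\Vert^{2^{j+1}}$, the measure $\nu$ is $(\rho,\gamma)$-damping with $\gamma=2^{-j-1}\sigma/5$, which does not depend on $\rho$. Proposition 10, applied to $c^l\nu\le P^{*ml}$ with $\theta=1-c^l$, gives $\lambda(P)<1$. ∎

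The criterion includes walks for which no convolution power has an absolutely continuous part.

**Example 18.** Let $G$ be simple and put $s_j=2^{-2^j}$. For $j\ge1$, let $E_j$ be a maximal $s_{j+1}$-separated subset of $B(e,s_j)$. Its cardinality is comparable to $s_j^{-d}$. Let $Y_j$ equal $e$ with probability $1/2$ and otherwise be uniform on $E_j$. Let $Y_0$ be discrete with a dense set of atoms. Take all these variables independent, and let $P$ be the distribution of the convergent product $Y_0Y_1Y_2\cdots$. It has full support, so it is mixing.

Suppose that $s_{j+2}\le\sqrt t\le s_{j+1}$. By (2), the uniform distribution on $E_j$ convolved with $h_t$ has density at most $Ct^{-d/2}s_j^d$. Data processing and convexity give
$$D(P*h_t)\le L(t)-\tfrac d2\log(1/s_j)+O(1)\le\tfrac78L(t)+O(1).$$
Thus $\kappa(P)\le7/8$, and $\lambda(P)<1$ by Theorem 17.

Now consider a product of $n$ independent steps, and condition on their $n$ values of $Y_0$. There are only countably many possibilities. Fix $l$. Almost surely there are infinitely many $j$ for which $Y_j=\dots=Y_{j+l-1}=e$ in all $n$ steps. For such a $j$, the product is within $2ns_j^{2^l}$ of a fixed set with at most
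$$\prod_{1\le i<j}(\#E_i+1)^n\le s_j^{-Cn}$$
points. The set of elements with this property for infinitely many $j$ has Hausdorff dimension at most $Cn2^{-l}$. Since $l$ is arbitrary, every $P^{*n}$ is carried by a set of Hausdorff dimension zero.

## 6. Discussion

In terms of rate distortion, the assumption for exponential convergence in [1] is that $R_U-R_P$ is bounded. Theorem 8 shows that on $SO(2)$ this bound cannot be replaced by any function tending to infinity. Theorem 17 shows that for mixing walks on $SO(3)$ it can be relaxed to $R_P\ge cR_U$ at small distortion, for some $c>0$, and no further. The difference comes from Lemma 11. On a semisimple group a high frequency has high multiplicity, so a large Fourier coefficient there costs much entropy. On the circle it costs little.

Several questions remain. For semisimple groups that are not simple, our criterion involves the convolution powers, and one would like a condition on the images of $P$ in the simple quotients. We have not decided whether $\kappa(P)<1$, together with the support condition of [1], gives $\eta(P)<1$ in a single step on a simple group. Nor have we characterized exponential convergence on $SO(2)$.
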